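# The Three Phases of Robust Dequantization: Tight Sampling-Error Thresholds for Matrix Products, the Sparse QSVT and the Guided Hamiltonian Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Le Gall (2023) showed that many dequantized algorithms still work when their length-squared samples have a sufficiently small error $\varepsilon$ in total variation distance. We determine how large $\varepsilon$ can be for three of the problems he considered. With all parameters other than the dimension $N$ held constant, each problem has a critical error $\varepsilon_*$ and three phases. The classical query complexity is $\Theta(1)$ for $\varepsilon<\varepsilon_*/2$, is $\Theta(N)$ for $\varepsilon>\varepsilon_*$, and has an intermediate order strictly between these thresholds.

For inner products, matrix products (counting row queries) and the sparse Quantum Singular Value Transformation at precision $\eta$, we have $\varepsilon_*=\eta^2$, and the intermediate complexity is $\Theta(\sqrt{N/\log N})$. If both factors of a product can be sampled, the same holds with $\varepsilon_*=\eta$.

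For the ground energy of a Hamiltonian of sufficiently large constant sparsity, given a guiding vector of overlap $\chi<1$, we have $\varepsilon_*=\chi^2$, and the intermediate complexity is only $\Theta(\log N)$. In this phase, algorithms with $o(\log N)$ rounds of queries need $N^{\Omega(1)}$ queries. For local Hamiltonians at constant precision, our algorithm raises the error tolerated in polynomial time from $O(\chi^4)$ to any constant below $\chi^2$. No constant above $\chi^2$ can be tolerated unless $\mathsf{UP}\cap\mathsf{coUP}\subseteq\mathsf{BPP}$.

## 1 Introduction

### 1.1 Background

Since the work of Tang [18], quantum algorithms that receive a unit vector $u\in\mathbb C^N$ as a quantum state have been compared with classical algorithms that have *sampling-and-query access* to $u$. Such an algorithm may read any entry $u(x)$ and draw indices from the distribution $p_u(x)=|u(x)|^2$. In this model the Quantum Singular Value Transformation (QSVT) has been dequantized for low-rank matrices [5] and, at constant degree, for sparse matrices [8]. The latter result, due to Gharibian and Le Gall, also gives a classical algorithm that estimates a ground energy to constant precision from a guiding vector of constant overlap.

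Le Gall [11] introduced *$\varepsilon$-approximate* sampling-and-query access, written $\mathsf{SQ}_\varepsilon(u)$. Queries remain exact, but samples come from an unknown distribution $\tilde p$ within total variation distance $\varepsilon$ of $p_u$. He showed that normalized inner products and matrix products can be estimated with bias $2\sqrt{2\varepsilon}$ if one factor can be sampled, and with bias $2\varepsilon$ if both can. From these estimates he derived robust versions of both frameworks.

### 1.2 Motivation: Deleted and forged samples

The conditions on $\varepsilon$ in [11] are sufficient conditions. That paper remarks that some bias is unavoidable, but proves no lower bound. We ask where robust dequantization stops, and what it costs to go further.

An approximate sampler can do two kinds of damage. It can *delete* indices of total weight $\varepsilon$, so that they are never returned. It can also *forge* samples, by spending the freed probability on indices of negligible total weight. Forgeries need not be visible from individual entries: a small set of indices can pose as a large set with the same entries.

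Suppose that the answer to a problem depends on a set of indices of weight $\varepsilon_*$. Deletion alone hides this set when $\varepsilon\ge\varepsilon_*$. Trouble starts earlier, at $\varepsilon_*/2$, because the sampler can then delete half of the set on inputs that have it, and forge as much on inputs that do not. Between the two thresholds an algorithm has to tell genuine samples from forged ones. We determine the cost of doing so.

### 1.3 Our results

Table 1 summarizes the results.

| Problem | Range covered by [11] | $\varepsilon_*$ | $\varepsilon<\varepsilon_*/2$ | $\varepsilon_*/2<\varepsilon<\varepsilon_*$ | $\varepsilon>\varepsilon_*$ |
|---|---|---|---|---|---|
| Product, one sampler | $\varepsilon<\eta^2/8$ | $\eta^2$ | $\Theta(1)$ | $\Theta(\sqrt{N/\log N})$ | $\Theta(N)$ |
| Product, two samplers | $\varepsilon<\eta/2$ | $\eta$ | $\Theta(1)$ | $\Theta(\sqrt{N/\log N})$ | $\Theta(N)$ |
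| Sparse QSVT | $\varepsilon<\eta^2/8$ | $\eta^2$ | $\Theta(1)$ | $\Theta(\sqrt{N/\log N})$ | $\Theta(N)$ |
| Guided Hamiltonian | $\varepsilon<\chi^4/32$ | $\chi^2$ | $\Theta(1)$ | $\Theta(\log N)$ | $\Theta(N)$ |

*Table 1. Classical query complexity when all parameters except $N$ are constants. Here $\eta$ is the precision and $\chi$ is the overlap. The second column is what the bias bounds of [11] yield. The logarithmic lower bound requires the sparsity to be a sufficiently large constant.*

**Products and the sparse QSVT.** Our first theorem concerns the estimates on which the framework of [11] is built.

**Theorem 1 (Informal version).** *Consider estimating a normalized inner product or matrix product to constant precision $\eta<1$. Let $\varepsilon_*=\eta^2$ if one factor can be sampled, and $\varepsilon_*=\eta$ if both can. For constant $\varepsilon$, the number of samples and row queries needed is $\Theta(1)$ below $\varepsilon_*/2$, is $\Theta(\sqrt{N/\log N})$ strictly between $\varepsilon_*/2$ and $\varepsilon_*$, and is $\Theta(N)$ above $\varepsilon_*$.*

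For algorithms of polylogarithmic cost and constant $\varepsilon<1/2$, the bias $2\varepsilon$ of [11] is therefore optimal, including the constant. The bias $2\sqrt{2\varepsilon}$ can be halved, and cannot be reduced further. The one-sampler bounds carry over to the sparse QSVT (Corollary 1).

**The guided Hamiltonian problem.** The approach of [8, 11] estimates the low-energy weight of the guiding vector to precision about $\chi^2/2$, using the general algorithm for the sparse QSVT. By Theorem 1, even an optimal general algorithm would limit this approach to $\varepsilon=O(\chi^4)$. The problem itself tolerates much more error.

**Theorem 2 (Informal version).** *Consider deciding, with a constant promise gap, whether a Hamiltonian of sufficiently large constant sparsity has low ground energy, given $\mathsf{SQ}_\varepsilon(u)$ for a guiding vector of constant overlap $\chi<1$. For constant $\varepsilon$, the query complexity is $\Theta(1)$ if $\varepsilon<\chi^2/2$, is $\Theta(\log N)$ if $\chi^2/2\le\varepsilon<\chi^2$, and is $\Theta(N)$ if $\varepsilon\ge\chi^2$. In the second phase, $o(\log N)$ rounds of queries force $N^{\Omega(1)}$ queries.*

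At constant precision and overlap, the algorithms of [8, 11] use a constant number of rounds. No efficient algorithm of that kind can reach $\chi^2/2$ for general sparse Hamiltonians.

We give two consequences for local Hamiltonians at constant precision and overlap. First, $\chi^2$ is the threshold for polynomial time unless $\mathsf{UP}\cap\mathsf{coUP}\subseteq\mathsf{BPP}$ (Corollary 2). Second, the containment in $\mathsf{MA}$ that links this problem to the quantum PCP conjecture [8], extended to small $\varepsilon$ in [11], needs no sampler at all (Corollary 3).

We do not treat the two boundary values of $\varepsilon$ in Theorem 1, and we do not optimize the dependence on the constant parameters.

**Related work.** Lower bounds for dequantized linear algebra, such as [4, 9], concern exact samplers. Hamoudi, Le Borgne and Sridhara [10] prove barriers for guided Hamiltonians when the guiding state can be sampled but not queried.

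The closest work to Theorem 1 outside dequantization is on estimating sums. Motwani, Panigrahy and Xu [15] and Beretta and Tětek [2] combine exact weighted samples with uniform samples. Eden, Houen, Narayanan, Rosenbaum and Tětek [6] use collisions to reduce the bias of a sampler with a small pointwise multiplicative error. Their assumption excludes the deletions and forgeries considered here.

The closest work to our logarithmic algorithm is Jiang's $\mathsf{MA}$ protocol [12], which builds on a Markov chain of Bravyi, Carleo, Gosset and Liu [3]. It checks a claimed ground state by a random walk that need not mix. It reaches inverse-polynomial precision, but requires the amplitudes of an exact ground state.

### 1.4 Overview of our techniques

**Exposing forgeries by counting.** Indices of weight below $1/K$ can be handled with $O(N/K)$ uniform queries, as in [2, 15]. At most $K$ indices remain. We count each of them once, regardless of how often the sampler favors it, and this makes forgery useless. Doing so with $O(K/\log K)$ samples is a weighted form of estimating the unseen [19, 20]. Our estimator is a variant of the smoothed estimator of Orlitsky, Suresh and Wu [16]. Balancing the two costs gives $\sqrt{N/\log N}$.

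The lower bound uses moment matching [17, 19, 20]. To reach the exact threshold, we need an almost uniform distribution that looks like a distribution on an arbitrarily small fraction of its support. We construct such a pair by Lagrange interpolation.

**Exposing forgeries by walking.** For Hamiltonians we test each sample $x$ separately. We run a reversible walk from $x$ and average a local estimator of the low-energy weight. The relative entropy of the walk can decrease by at most $\ln(1/p_u(x))$ in total, so at most times its law is locally close to equilibrium. This is the local stationarity principle of Liu, Mohanty, Raghavendra, Rajaraman and Wu [14]. At those times the estimator is close to the low-energy weight of an actual unit vector. A forged sample therefore cannot suggest a low eigenvalue that does not exist. When one does exist, we show that the indices passing the test have weight almost $\chi^2$.

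For the lower bound, the sampler passes off roots of finite trees as vertices of a regular graph of large girth. The two look alike up to logarithmic distance, as in Linial's locality arguments [13], but their extreme eigenvalues are far apart.

## 2 Preliminaries

### 2.1 Notations and access model

We write $[N]=\{1,\dots,N\}$, and $e_x$ for the standard basis vectors. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a Hermitian matrix $H$, we write $\lambda_H$ for its least eigenvalue and $\Pi_H$ for the projector onto the corresponding eigenspace. A matrix is $s$-sparse if each row and each column has at most $s$ nonzero entries.

An *$\varepsilon$-sampler* for a distribution $p$ returns independent samples from a fixed unknown distribution $\tilde p$ such that
$$|p-\tilde p|_{\rm tv}=\max_{B\subseteq[N]}|p(B)-\tilde p(B)|=1-\sum_x\min(p(x),\tilde p(x))\le\varepsilon .$$
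The *cost* of an algorithm is its worst-case number of samples and queries. It must succeed with probability at least $2/3$ for every valid input and every $\varepsilon$-sampler. The *complexity* of a problem is the least such cost.

Samples take no argument, so we may assume that they are all drawn at the start. An algorithm has *$r$ rounds* if its queries form $r$ batches, each determined by its coins, the samples and the answers to earlier batches. Asymptotic notation refers to $N\to\infty$ with the other parameters fixed.

### 2.2 The problems

> **Product**$(\eta)$
>
> **Input:** matrices $X\in\mathbb C^{N\times n}$ and $Y\in\mathbb C^{N\times n'}$ with $\|X\|_F=1$ and $\|Y\|_F\le1$. A query $x$ returns row $x$ of both. We have an $\varepsilon$-sampler for $p(x)=\|X(x,\cdot)\|^2$. In the *two-sampler* version, $\|Y\|_F=1$ and we also have an $\varepsilon$-sampler for $q(x)=\|Y(x,\cdot)\|^2$.
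>
> **Goal:** output $Z$ with $\|Z-X^\dagger Y\|_F\le\eta$.

Inner products are the case $n=n'=1$. We use the notation $q(x)$ in both versions, and put $C_x=X(x,\cdot)^\dagger Y(x,\cdot)$. Then $X^\dagger Y=\sum_xC_x$ and $\|C_x\|_F^2=p(x)q(x)$. By the Cauchy–Schwarz inequality, every $B\subseteq[N]$ satisfies
$$\sum_{x\in B}\|C_x\|_F\le\sqrt{p(B)q(B)}.\tag{1}$$

> **Guided Hamiltonian**$(s,a,b,\chi)$
>
> **Input:** an $s$-sparse Hermitian matrix $H\in\mathbb C^{N\times N}$ with $\|H\|\le1$, and a unit vector $u$ with $\|\Pi_Hu\|\ge\chi$. A query $x$ returns $u(x)$ and the positions and values of the nonzero entries in row $x$ of $H$, sorted by position. We have an $\varepsilon$-sampler for $p=p_u$.
>
> **Goal:** decide whether $\lambda_H\le a$ (the *low case*) or $\lambda_H\ge b$ (the *high case*), given that one of them holds.

### 2.3 A spectral filter

As in [8], we apply a polynomial filter to $H$. The following elementary one suffices.

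**Lemma 1.** *Let $\delta\in(0,1)$, $d=\lceil8\ln(1/\delta)/(b-a)^2\rceil$ and $S=(s+1)^d$. There is a polynomial $f$ of degree at most $d$ such that $M=f(H)$ is $S$-sparse, $0\preceq M\preceq I$, and*
$$u^\dagger Mu\ge\chi^2-\delta\ \text{ in the low case},\qquad \|M\|\le\delta\ \text{ in the high case}.$$
*A row of $M$ and the entries of $u$ on its support can be obtained with $S$ queries and $\mathrm{poly}(S)$ arithmetic operations.*

*Proof.* For $z\in[-1,1]$, let $f(z)$ be the probability that a binomial variable with parameters $d$ and $(1+z)/2$ is at most $d(2+a+b)/4$. This is a polynomial with values in $[0,1]$. Hoeffding's inequality gives $f\ge1-\delta$ on $[-1,a]$ and $f\le\delta$ on $[b,1]$, which proves the spectral claims. Row $x$ of $M$ is supported on the at most $S$ indices within distance $d$ of $x$ in the graph of $H$, and is determined by their rows. ∎

## 3 Warming-Up: The First and Third Phases

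For products, the estimator of [11] discards large values. Clipping them instead halves the bias.

**Proposition 1.** *Product$(\eta)$ has complexity $O(1)$ if $\varepsilon<\eta^2/2$. With two samplers, it has complexity $O(1)$ if $\varepsilon<\eta/2$.*

*Proof.* Put $Z_x=C_x/p(x)$, with $Z_x=0$ if $p(x)=0$. Then $\mathbb E_pZ_x=X^\dagger Y$ and $\mathbb E_p\|Z_x\|_F^2\le1$. Let $Z'_x$ be the projection of $Z_x$ onto the Frobenius ball of radius $\tau=1/(2\eta)$. Since $z-\tau\le z^2/(4\tau)$ for every real $z$,
$$\|\mathbb E_{\tilde p}Z'_x-X^\dagger Y\|_F\le2\varepsilon\tau+\frac1{4\tau}=\frac\varepsilon\eta+\frac\eta2<\eta .$$
By Chebyshev's inequality, the average of $Z'_x$ over constantly many samples suffices.

The second claim is due to Le Gall [11]. The matrix $2C_x/(p(x)+q(x))$, read as zero when the denominator vanishes, has Frobenius norm at most 1. Its mean under $(p+q)/2$ is $X^\dagger Y$, so its bias under the average of the two samplers is at most $2\varepsilon$. ∎

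For Hamiltonians, we count the indices at which the filtered vector is not negligible.

**Proposition 2.** *Guided Hamiltonian$(s,a,b,\chi)$ has complexity $O(1)$ if $\varepsilon<\chi^2/2$.*

*Proof.* Let $\theta=(\chi^2-2\varepsilon)/8$ and take $M$ from Lemma 1 with $\delta=\theta^2$. Put $w=Mu$, $m=u^\dagger w$ and
$$G=\{x:|w(x)|>\theta|u(x)|\}.$$
Membership in $G$ can be decided with $S$ queries. Since $M^2\preceq M$, we have $\|w\|^2\le m$. Splitting $u^\dagger w$ over $G$ and its complement gives
$$m\le\sqrt{p(G)\,m}+\theta\le\frac{p(G)+m}2+\theta .$$
In the low case it follows that $p(G)\ge\chi^2-3\theta$, and so $\tilde p(G)\ge\varepsilon+5\theta$. In the high case $p(G)\le\|w\|^2/\theta^2\le\theta$, and so $\tilde p(G)\le\varepsilon+\theta$. Thus $O(\theta^{-2})$ samples separate the cases. ∎

In the third phase the sampler simply deletes the one index that matters.

**Proposition 3.** *Product$(\eta)$ has complexity $\Theta(N)$ if $\varepsilon>\eta^2$, and with two samplers if $\varepsilon>\eta$. Guided Hamiltonian$(s,a,b,\chi)$ has complexity $\Theta(N)$ if $\varepsilon\ge\chi^2$.*

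*Proof.* Reading the whole input costs $N$. For the lower bounds, choose $x$ uniformly from $\{3,\dots,N\}$.

For products, take
$$X=\sqrt{1-\varepsilon}\,e_1+\sqrt\varepsilon\,e_x,\qquad Y=\sqrt{1-\beta}\,e_2\pm\sqrt\beta\,e_x,$$
where $\beta=1$ with one sampler and $\beta=\varepsilon$ with two. The samplers always return 1 and 2, respectively. Since $\sqrt{\varepsilon\beta}>\eta$, a correct estimate reveals the sign.

For Hamiltonians, take $u=\sqrt{1-\chi^2}\,e_1+\chi e_x$, and let $H$ be either $bI$ or $bI-(b-a)e_xe_x^\dagger$. The sampler always returns 1.

In each construction, all answers before a query to $x$ are independent of $x$ and of the case. Finding $x$ with constant probability takes $\Omega(N)$ queries. ∎

## 4 Products in the Second Phase

**Theorem 1 (formal statement).** *Fix $\eta\in(0,1)$ and $\varepsilon\in[0,1]$. Let $\varepsilon_*=\eta^2$ in the one-sampler version and $\varepsilon_*=\eta$ in the two-sampler version. The complexity of Product$(\eta)$ is*
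$$\begin{cases}\Theta(1)&\text{if }\varepsilon<\varepsilon_*/2,\\ \Theta\big(\sqrt{N/\log N}\big)&\text{if }\varepsilon_*/2<\varepsilon<\varepsilon_*,\\ \Theta(N)&\text{if }\varepsilon>\varepsilon_*.\end{cases}$$
*The upper bounds hold for all $n,n'$. The lower bounds hold already for inner products of real unit vectors.*

Propositions 1 and 3 give the outer cases. Propositions 4 and 5 below give the remaining one. Throughout this section, $K=\sqrt{N\ln N}$. Both $N/K$ and $K/\log N$ are then $\Theta(\sqrt{N/\log N})$.

### 4.1 The algorithm

**Proposition 4.** *If $\varepsilon<\varepsilon_*$, then Product$(\eta)$ has complexity $O(\sqrt{N/\log N})$.*

*Proof.* Let $\gamma>0$ be a small constant. Call an index *light* if $p(x)<1/K$, *heavy* if $p(x)>K^{-1/2}$, and *medium* otherwise. One query determines the class of an index. There are at most $K$ medium indices and at most $\sqrt K$ heavy ones. We estimate the three parts of $\sum_xC_x$ separately.

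**Light indices.** For uniform $x\in[N]$, the matrix $NC_x\mathbf 1[x\text{ light}]$ is an unbiased estimator of the light part. Its second moment is $N\sum_{x\text{ light}}p(x)q(x)\le N/K$. The average of $\lceil10N/(\gamma^2K)\rceil$ copies has error at most $\gamma$ with probability at least $9/10$.

**The samples.** The Bessel function $J_0(z)=\sum_{k\ge0}(-z^2/4)^k/(k!)^2$ satisfies $|J_0|\le1$ on the real line and tends to zero at infinity. Choose $z_0>0$ such that $|J_0(z)|\le\gamma$ for $z\ge z_0$, and put
$$t=\frac{\ln K}8,\qquad m=\frac{z_0^2K}{4\gamma t}.$$
From each available sampler, draw a Poisson number of samples with mean $m$. We give up if this number exceeds $2m$, which adds $o(1)$ to the failure probability.

Let $\mu=\tilde p$ with one sampler and $\mu=\tilde p+\tilde q$ with two. The numbers $k_x$ of occurrences of the indices $x$ are independent Poisson variables with means $m\mu(x)$.

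**Medium indices.** We use the estimator
$$Z_{\rm med}=\sum_{x\text{ medium}}\Big(1-\frac{(-t)^{k_x}}{k_x!}\Big)C_x .$$
The coefficient vanishes when $k_x=0$, so only sampled rows have to be read. We have
$$b_x:=\mathbb E\,\frac{(-t)^{k_x}}{k_x!}=e^{-m\mu(x)}J_0\big(2\sqrt{tm\mu(x)}\big).$$
Hence $|b_x|\le1$ always, and $|b_x|\le\gamma$ if $\mu(x)\ge\gamma/K$. Since $t^k/k!\le e^t$, independence gives
$$\mathbb E\|Z_{\rm med}-\mathbb EZ_{\rm med}\|_F^2\le e^{2t}\sum_{x\text{ medium}}p(x)q(x)\le K^{1/4}K^{-1/2}=o(1).$$
With probability $1-o(1)$, the estimator is thus within $\gamma$ of $\sum_{x\text{ medium}}(1-b_x)C_x$.

**Heavy indices.** We add $C_x$ once for each heavy index that was sampled. Let $U$ be the set of the other heavy indices. Then
$$\mathbb E\,\mu(U)=\sum_{x\text{ heavy}}\mu(x)e^{-m\mu(x)}\le\sqrt K/m=o(1),$$
so $\mu(U)\le\gamma$ with probability $1-o(1)$.

**Total error.** Let $B$ consist of $U$ and the medium indices with $\mu(x)<\gamma/K$. On the events above, $\mu(B)\le2\gamma$. By (1), the sum $Z$ of the three estimates satisfies
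$$\|Z-X^\dagger Y\|_F\le2\gamma+\gamma\sum_{x\notin B}\|C_x\|_F+\sum_{x\in B}\|C_x\|_F\le3\gamma+\sqrt{p(B)q(B)}.$$
Now $p(B)\le\tilde p(B)+\varepsilon\le\varepsilon+2\gamma$. With one sampler we use $q(B)\le1$. With two samplers we also have $q(B)\le\varepsilon+2\gamma$. In both cases the error is at most $\eta$ when $\gamma$ is small enough. The cost is $O(N/K+K/\log K)$. ∎

### 4.2 Matching moments

The next lemma describes how the sampler will distribute its probability over genuine indices ($\rho_0$) and forged indices ($\rho_1$).

**Lemma 2.** *Let $\delta\in(0,1/2)$, let $L\ge1$ be an integer, and put $W=8L^2/\delta^2$. There are finitely supported probability measures $\rho_0,\rho_1$ on $[1,W]$, with the same moments of orders $0,\dots,L$, such that $\rho_0(1)\ge1-\delta$ and $\rho_1$ is supported on $[1/\delta,W]$.*

*Proof.* Take the nodes $z_0=1/\delta$ and $z_j=7j^2/\delta^2$ for $1\le j\le L$. For every polynomial $g$ of degree at most $L$, Lagrange interpolation gives
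$$g(1)=\sum_{j=0}^Lc_j\,g(1+z_j),\qquad c_j=\prod_{i\ne j}\frac{z_i}{z_i-z_j}.\tag{2}$$
We have $c_0>0$. For $j\ge1$,
$$|c_j|=\frac{z_0}{z_j-z_0}\prod_{\substack{1\le i\le L\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac{z_0}{z_j-z_0}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac{4z_0}{z_j}=\frac{4\delta}{7j^2}.$$
Therefore $\sum_{j\ge1}|c_j|\le\delta$.

Move the terms with $c_j<0$ to the left side of (2). Each side is now the integral of $g$ against a positive measure on $[1,W]$. Taking $g=1$ shows that the two measures have the same mass, which is at most $1+\delta$. Normalize them, and call the left one $\rho_0$ and the right one $\rho_1$. ∎

### 4.3 The lower bound

**Proposition 5.** *If $\varepsilon>\varepsilon_*/2$, then Product$(\eta)$ has complexity $\Omega(\sqrt{N/\log N})$, even for real unit vectors.*

*Proof.* Choose $\beta,\beta'\in(0,1)$ with $\beta<2\varepsilon$ and $\sqrt{\beta\beta'}>\eta$. In the two-sampler version choose $\beta'=\beta$. Then choose a constant $\delta>0$ such that
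$$\beta/2+4\delta\le\varepsilon,\qquad(1-4\delta)\sqrt{\beta\beta'}>\eta,\qquad(1+2\delta)\max(\beta,\beta')<1 .$$
Take $\rho_0,\rho_1,W$ from Lemma 2 with $L=\lceil\ln N\rceil$.

**The instances.** Split $\{3,\dots,N\}$ into a block $I$ of size $N'=\lfloor N/2\rfloor$ and a block $J$. Choose a hidden sign $h\in\{\pm1\}$ uniformly. Independently for each $x\in I$, make $x$ *active*, with sign $\sigma_x=\sigma$ and weight $w_x=w$, with probability
$$\frac K{N'}\cdot\frac{\rho_0(w)}w\ \text{ if }\sigma=h,\qquad\frac K{N'}\cdot\frac{\rho_1(w)}w\ \text{ if }\sigma=-h .$$
Otherwise $x$ is inactive. The probability of being active is at most $2K/N'=o(1)$.

Let $n_0$ and $n_1$ count the active indices of sign $h$ and $-h$. Then $\mathbb En_0\in[(1-\delta)K,K]$ and $\mathbb En_1\le\delta K$, and both variances are at most $K$. The total weight has mean $2K$ and variance at most $2KW=o(K^2)$. By Chebyshev's inequality, with probability $1-o(1)$,
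$$n_0\ge(1-2\delta)K,\quad n_1\le2\delta K,\quad n_0+n_1\le(1+2\delta)K,\quad\Big|\sum_xw_x-2K\Big|\le2\delta K.\tag{3}$$

When (3) holds, define vectors $X,Y$ as follows. On active indices put $X(x)=\sqrt{\beta/K}$ and $Y(x)=\sigma_x\sqrt{\beta'/K}$. Put
$$X(1)=\sqrt{1-(1+2\delta)\beta},\qquad Y(2)=\sqrt{1-(1+2\delta)\beta'}.$$
Choose two distinct *slack* indices uniformly from $J$. Use the first to bring the norm of $X$ up to 1, and the second to do the same for $Y$. All other entries are zero. Then
$$h\,X^\dagger Y=\sqrt{\beta\beta'}\,(n_0-n_1)/K>\eta,$$
so a correct estimate reveals $h$.

**The sampler.** Put $\nu(1)=1-\beta$, put $\nu(x)=\beta w_x/(2K)$ for active $x$, and let $\nu$ vanish elsewhere. By (3), the total mass $|\nu|$ lies in $[1-\delta,1+\delta]$. Let $\tilde p=\nu/|\nu|$. Every weight is at least 1, so index 1 and the active indices of sign $h$ give
$$\sum_x\min(p(x),\tilde p(x))\ge(1-\beta-2\delta)+\frac{(1-2\delta)\beta}{2(1+\delta)}\ge1-\frac\beta2-4\delta .$$
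Thus $\tilde p$ is an $\varepsilon$-sampler for $X$. In the two-sampler version, replacing the output 1 by 2 gives an $\varepsilon$-sampler for $Y$. It can be simulated from $\tilde p$, so we need only consider $\tilde p$.

**The samples hide $h$.** Put $\lambda=L/(20W)$ and $m=2K\lambda/\beta=\Theta(K/\log N)$. Given the weights, draw independent Poisson counts $k_x$ with means $m\nu(x)$. For active $x$ this mean is $\lambda w_x$. Let the *data* consist of all the counts and the signs of the indices $x\in I$ with $k_x\ge1$. The data are defined whether or not (3) holds, and we do not condition on (3).

The count $k_1$ is independent of everything else. Given $h$, the data at the indices of $I$ are independent. For $k\ge1$, the probability of observing sign $\sigma$ and count $k$ at a given index is
$$\frac K{N'}\int\frac{e^{-\lambda w}\lambda^kw^{k-1}}{k!}\,d\rho_i(w),$$
where $i=0$ if $\sigma=h$, and $i=1$ otherwise. The probability of count zero does not depend on $h$.

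Expand the exponential and cancel the matching moments. The total variation distance between $h=1$ and $h=-1$ at one index is at most
$$\frac K{N'}\sum_{k\ge1}\sum_{j\ge0}\frac{\lambda^{k+j}}{k!\,j!}\Big|\int w^{k+j-1}\,d(\rho_0-\rho_1)\Big|\le\frac K{N'}\sum_{r>L}\frac{(2\lambda W)^r}{r!}\le\frac K{N'}\sum_{r>L}\Big(\frac e{10}\Big)^r\le\frac K{N'}\,3^{-L}.$$
Summing over $I$, the two laws of the data are at distance at most $K3^{-L}=o(1)$. No procedure that sees only the data guesses $h$ with probability above $1/2+o(1)$.

**Queries do not help.** Suppose that an algorithm has cost $Q\le c\sqrt{N/\ln N}$, where the constant $c$ is small enough that $Q\le m/4$. We simulate it from the data.

List each index $k_x$ times, in uniformly random order. Given the instance and the length of the list, its entries are independent samples from $\tilde p$. The length is at least $m/4$ with probability $1-o(1)$, so the list supplies the samples.

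Answer queries to 1, to 2 and to indices with $k_x\ge1$ from the data. Answer every other query with zeros. The simulated queries depend only on the data and on independent coins. Given the data, an index of $I$ with count zero is active with probability $O(K/N)$, and an index of $J$ is a slack index with probability $O(1/N)$. Hence the probability that (3) holds and some answer is wrong is $O(QK/N)=O(c)$.

The simulation therefore guesses $h$ with probability at least $2/3-O(c)-o(1)$. For small $c$ this is a contradiction. ∎

## 5 Guided Hamiltonians in the Second Phase

**Theorem 2 (formal statement).** *Fix $-1\le a<b<1$, $\chi\in(0,1)$, $\varepsilon\in[0,1]$ and an integer $s\ge\lceil4(1-a)/(1-b)\rceil^2$. The complexity of Guided Hamiltonian$(s,a,b,\chi)$ is*
$$\begin{cases}\Theta(1)&\text{if }\varepsilon<\chi^2/2,\\ \Theta(\log N)&\text{if }\chi^2/2\le\varepsilon<\chi^2,\\ \Theta(N)&\text{if }\varepsilon\ge\chi^2.\end{cases}$$
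*Moreover, there is $c>0$ such that, for $\varepsilon\ge\chi^2/2$ and large $N$, every algorithm with at most $c\log N$ rounds has cost greater than $N^{1/24}$.*

Propositions 2 and 3 give the outer cases. Propositions 7 and 8 below give the rest. The upper bounds hold for every $s$, and use the overlap promise only in the low case.

### 5.1 Testing one sample

Let $M$ be $S$-sparse with $0\preceq M\preceq I$, and let $u$ be a unit vector. Write $p_x=|u(x)|^2$. In this subsection, indices range over the support of $u$. Write $x\sim y$ if $x\ne y$ and $M(x,y)\ne0$. Define a Markov chain by
$$P(x,y)=\frac{p_y}{2S(p_x+p_y)}\quad\text{for }x\sim y,$$
with the remaining probability on $P(x,x)$. The chain is reversible with respect to $p$, and $P(x,x)\ge1/2$. Define also
$$r_{xy}=\operatorname{Re}\big(u(x)^*M(x,y)u(y)\big),\qquad V(x)=\sum_y\frac{2r_{xy}}{p_x+p_y}.$$
The rows of $M$ have norm at most 1, so $|V(x)|\le\sum_y|M(x,y)|\le\sqrt S$. Both $P$ and $V$ depend only on ratios of entries of $u$. Finally, put
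$$F_T=\frac1T\sum_{t=0}^{T-1}P^tV .$$

**Lemma 3.** *We have $\mathbb E_pF_T=u^\dagger Mu$. Moreover, every $x$ in the support of $u$ satisfies*
$$F_T(x)\le\|M\|+5\sqrt{S\ln(1/p_x)/T}.$$

*Proof.* Since $r_{xy}=r_{yx}$, every distribution $q$ on the support of $u$ satisfies
$$\mathbb E_qV=\sum_{x,y}\frac{q_x+q_y}{p_x+p_y}\,r_{xy}.$$
Taking $q=p$ and using stationarity proves the first claim.

**Comparison with a unit vector.** Put $g_x=\sqrt{q_x/p_x}$ and
$$\mathcal E(q)=\sum_{x,y}p_xP(x,y)(g_x-g_y)^2 .$$
The vector $\psi(x)=g_xu(x)$ has norm 1, and $\psi^\dagger M\psi=\sum_{x,y}g_xg_yr_{xy}$. We have
$$\frac{q_x+q_y}{p_x+p_y}-g_xg_y=\frac{(g_x-g_y)(g_xp_x-g_yp_y)}{p_x+p_y},$$
and $|g_xp_x-g_yp_y|\le\sqrt{(q_x+q_y)(p_x+p_y)}$. Summing over ordered pairs gives
$$|\mathbb E_qV-\psi^\dagger M\psi|\le\sum_{x\sim y}\Big(|g_x-g_y|\sqrt{\frac{p_xp_y}{p_x+p_y}}\Big)\Big(|M(x,y)|\sqrt{q_x+q_y}\Big).$$
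The squares of the first factors sum to $2S\mathcal E(q)$. The squares of the second factors sum to at most 2. By the Cauchy–Schwarz inequality,
$$\mathbb E_qV\le\|M\|+2\sqrt{S\,\mathcal E(q)}.\tag{4}$$

**Decrease of entropy.** Write $D(q)=\sum_xq_x\ln(q_x/p_x)\ge0$. Put $h=q/p$ and $h'=(qP)/p$. Reversibility gives $h'=Ph$, and therefore
$$D(q)-D(qP)=\sum_{x,y}p_xP(x,y)\Big(h_y\ln\frac{h_y}{h'_x}-h_y+h'_x\Big).$$
Terms with $h'_x=0$ vanish. The inequality $\alpha\ln(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2$ shows that this difference is at least
$$\Delta:=\sum_{x,y}p_xP(x,y)\big(g_y-\sqrt{h'_x}\big)^2 .$$
Keeping only the terms $y=x$ gives $\sum_xp_x(g_x-\sqrt{h'_x})^2\le2\Delta$. Since
$$(g_x-g_y)^2\le2\big(g_x-\sqrt{h'_x}\big)^2+2\big(g_y-\sqrt{h'_x}\big)^2,$$
we obtain
$$\mathcal E(q)\le6\Delta\le6\big(D(q)-D(qP)\big).\tag{5}$$

Let $q^{(t)}$ be the law of the chain after $t$ steps from $x$. Then $D(q^{(0)})=\ln(1/p_x)$, so (5) gives $\sum_{t<T}\mathcal E(q^{(t)})\le6\ln(1/p_x)$. Average (4) over $t<T$. The claim follows from the concavity of the square root and $2\sqrt6<5$. ∎

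**Proposition 6.** *Let $\theta,\zeta\in(0,1/2)$ and $\ell\ge\ln(N\sqrt S/\theta)$. There is a procedure $\mathsf{Test}(x)$, defined for indices with $p_x\ge e^{-\ell}$, that has the following properties.*

1. *If $\|M\|\le\theta$, it rejects each such index with probability at least $1-\zeta$.*
2. *There is a set $G$ of such indices with $p(G)\ge u^\dagger Mu-6\theta$, each of which is accepted with probability at least $1-\zeta$.*

*The procedure reads $O(S^2\theta^{-4}\ell\log(1/\zeta))$ rows of $M$, together with the corresponding entries of $u$. It uses only ratios of these entries.*

*Proof.* Put $T=\lceil25S\ell/\theta^2\rceil$. One trial chooses $t<T$ uniformly, walks $t$ steps from $x$, and evaluates $V$. Its mean is $F_T(x)$ and its absolute value is at most $\sqrt S$. By Hoeffding's inequality, the average of $O(S\theta^{-2}\log(1/\zeta))$ trials differs from $F_T(x)$ by less than $\theta$ with probability at least $1-\zeta$. We accept if the average is at least $3\theta$.

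By Lemma 3, $F_T(x)\le\|M\|+\theta$ whenever $p_x\ge e^{-\ell}$. This proves the first property.

For the second, let $G=\{x:p_x\ge e^{-\ell},\ F_T(x)\ge4\theta\}$. The indices with $p_x<e^{-\ell}$ contribute at most $Ne^{-\ell}\sqrt S\le\theta$ to $\mathbb E_pF_T$. Hence
$$u^\dagger Mu=\mathbb E_pF_T\le\theta+4\theta+(1+\theta)p(G)\le p(G)+6\theta .\qquad∎$$

### 5.2 The algorithm

**Proposition 7.** *If $\varepsilon<\chi^2$, then Guided Hamiltonian$(s,a,b,\chi)$ can be solved with $\mathrm{poly}(s)\log N$ samples, queries and arithmetic operations. The polynomial depends only on $b-a$ and $\chi^2-\varepsilon$.*

*Proof.* Put $\theta=(\chi^2-\varepsilon)/8$, take $M$ from Lemma 1 with $\delta=\theta$, and let $\ell=\ln(N\sqrt S/\theta)$. Draw $k=\lceil3/\theta\rceil$ samples and discard those with $p_x<e^{-\ell}$. Run $\mathsf{Test}$ on the others with $\zeta=1/(10k)$. Answer "low" if some test accepts.

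In the high case, all tests reject with probability at least $9/10$. In the low case,
$$\tilde p(G)\ge p(G)-\varepsilon\ge\chi^2-7\theta-\varepsilon=\theta .$$
Some sample then lies in $G$ with probability at least $1-e^{-3}$, and its test accepts with probability at least $9/10$. ∎

### 5.3 The lower bound

We use the following consequence of the theorem of Erdős and Sachs [7]: for all integers $D,g\ge3$, there is a $D$-regular graph with girth at least $g$ and at most $D^g$ vertices.

**Proposition 8.** *Under the assumptions of Theorem 2, let $\varepsilon\ge\chi^2/2$. There is $c>0$ such that, for large $N$, no algorithm solves Guided Hamiltonian$(s,a,b,\chi)$ with at most $c\log N$ rounds and cost at most $N^{1/24}$. In particular, the complexity is $\Omega(\log N)$.*

*Proof.* Let $D=\lceil4(1-a)/(1-b)\rceil$. To a graph with maximum degree at most $D$ and adjacency matrix $A$, associate the Hamiltonian
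$$I-\frac{1-a}{D^2}A^2 .$$
It is $D^2$-sparse and has spectrum in $[a,1]$. If the graph is $D$-regular, the constant vector has eigenvalue $a$.

If the graph is a rooted tree, write $A=B+B^\top$, where $B$ sends each vertex to its parent. The matrix $BB^\top$ is diagonal with entries at most $D$, so $\|A\|\le2\sqrt D$. The Hamiltonian of a tree therefore has least eigenvalue at least $1-4(1-a)/D\ge b$.

Put $K=\lfloor N^{1/8}\rfloor$, and let $R$ be the largest integer with $D^{2R+2}\le K$. Then $R=\Theta(\log N)$. Fix a $D$-regular graph $\Gamma$ with girth at least $2R+2$ and $|\Gamma|\le K$ vertices. Every ball of radius $R$ in $\Gamma$ induces the same rooted tree $\mathcal T$. Put
$$\alpha=\frac{\chi}{K\sqrt{|\Gamma|}},\qquad\beta=\sqrt{\frac{1-\chi^2}K}.$$

Our Hamiltonians are direct sums of graph Hamiltonians and $1\times1$ blocks. A *background* index is a $1\times1$ block with entry $b$, on which $u=\beta$. A *blank* index is a $1\times1$ block with entry 1, on which $u=0$.

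**The low instance.** Take $K^2$ copies of $\Gamma$, with $u=\alpha$ on every vertex, and $K$ background indices. The remaining indices are blank. Then $\|u\|=1$, $\lambda_H=a$ and $\|\Pi_Hu\|=\chi$.

With probability $\chi^2/2$ the sampler returns a uniform vertex of the copies. Otherwise it returns a uniform background index. Its error is exactly $\chi^2/2$.

**The high instance.** Take $K$ copies of $\mathcal T$, again with $u=\alpha$ on every vertex. Their total weight is $\mu\le\chi^2/K$. Add $\lfloor(1-\mu)/\beta^2\rfloor\ge K$ background indices. Add one more $1\times1$ block with entry $b$, and use it to bring the norm of $u$ up to 1. The remaining indices are blank.

The background has weight at least $1-\mu-\beta^2\ge1-1/K$. Thus $\lambda_H=b$, and $\|\Pi_Hu\|\ge\chi$ for large $N$.

With probability $\chi^2/2$ the sampler returns the root of a uniform copy of $\mathcal T$. Otherwise it returns a uniform background index. For large $N$ we have $\tilde p\le p$ on the background, so the error is at most $\chi^2/2$.

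**Indistinguishability.** In both instances, relabel the indices by a uniformly random permutation of $[N]$. Each instance has $O(K^3)$ nonblank indices. Consider an algorithm with cost $Q\le N^{1/24}$ and at most $R/2$ rounds.

Call a label *known* if it was sampled, or if it appeared in the answer to a query at a known label in an earlier round. In the *censored* run, every query at an unknown label is answered as if that label were blank. Given the censored history, the unknown nonblank indices carry uniformly random unknown labels. Each censored answer is therefore wrong with probability $O(K^3/N)$. The true and censored runs agree except with probability $O(QK^3/N)=o(1)$.

Now condition on which samples are background indices. This pattern has the same law in both instances. Except with probability $O(Q^2/K)=o(1)$, the background samples are distinct and the other samples lie in distinct copies. Condition on this event as well.

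A row of $H$ reveals only vertices within graph distance 2. In round $t\le R/2$, every known vertex is thus within distance $2(t-1)\le R-2$ of a sample. Its row is determined by the ball of radius $R$ around that sample, and is the same in $\Gamma$ as in $\mathcal T$. In both instances these balls are disjoint copies of $\mathcal T$ with uniformly random distinct labels, and $u=\alpha$ on them. The background samples also receive the same answers in both instances.

The two conditioned censored runs consequently have the same law. The acceptance probabilities in the true runs differ by $o(1)$, so the algorithm is not correct. For the last claim, note that an algorithm of cost at most $R/2$ has at most $R/2$ rounds. ∎

These instances are easy for a quantum algorithm that receives the state $\sum_x\sqrt{\tilde p(x)}\,|x\rangle$, whose measurement produces the faulty samples. In the low instance this state has weight $\chi^2/2$ on the eigenvalue $a$. Constant-precision phase estimation on $O(1)$ copies therefore separates the two cases.

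## 6 Applications

### 6.1 The sparse Quantum Singular Value Transformation

In the problem SparseQSVT [8, 11], we can query the nonzero entries in the rows and columns of an $s$-sparse matrix $A\in\mathbb C^{N\times N}$ with $\|A\|\le1$. We also have query access to $u$ and $\mathsf{SQ}_\varepsilon(v)$, including the value $\|v\|$, for nonzero vectors of norm at most 1. Given an even polynomial $\mathfrak p$ of degree $d$ with $|\mathfrak p|\le1$ on $[-1,1]$, the goal is to estimate $v^\dagger\mathfrak p(\sqrt{A^\dagger A})u$ within $\eta$.

**Corollary 1.** *Fix $s\ge2$, an even $d\ge2$, $\eta\in(0,1)$ and $\varepsilon$. The complexity of SparseQSVT is $\Theta(1)$ if $\varepsilon<\eta^2/2$, is $\Theta(\sqrt{N/\log N})$ if $\eta^2/2<\varepsilon<\eta^2$, and is $\Theta(N)$ if $\varepsilon>\eta^2$.*

*Proof.* Apply the one-sampler version of Theorem 1 to $X=v/\|v\|$ and $Y=\|v\|\,\mathfrak p(\sqrt{A^\dagger A})u$. An entry of $Y$ can be computed with $O(s^d)$ queries. For the lower bounds, take $A=I$ and $\mathfrak p(z)=z^d$. ∎

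The theorem in [11, Section 6.3] is printed with the condition $\varepsilon\le\eta/9$, whereas its proof works under $\varepsilon\le\eta^2/9$. Corollary 1 shows that the printed condition is insufficient when $\eta<2/9$.

### 6.2 Local Hamiltonians

We now let $H$ be an explicitly given sum of $\mathrm{poly}(n)$ local terms on $n$ qubits, with rational entries and $\|H\|\le1$.

**Corollary 2.** *Fix $\chi\in(0,1)$ and $\varepsilon$. Consider the Guided Hamiltonian problem for local Hamiltonians, given $\mathsf{SQ}_\varepsilon(u)$ at polynomial cost.*

1. *If $\varepsilon<\chi^2$, it can be solved in randomized polynomial time for locality $O(\log n)$ and all constants $a<b$.*
2. *There is an absolute constant $b>0$ with the following property. If $\varepsilon>\chi^2$ and a randomized polynomial-time Turing machine solves the problem for $a=0$ and diagonal 4-local Hamiltonians, then $\mathsf{UP}\cap\mathsf{coUP}\subseteq\mathsf{BPP}$.*

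*Proof.* The first claim follows from Proposition 7, because $H$ is $\mathrm{poly}(n)$-sparse and its rows can be computed efficiently.

For the second, we use the PCP theorem [1] in its standard witness-preserving form. There are a rational constant $b\in(0,1)$ and a polynomial-time map from circuits to 3-CNF formulas with two properties. If the circuit is unsatisfiable, every assignment violates at least a fraction $b$ of the clauses. From any satisfying input $w$ of the circuit, a satisfying assignment $\pi(w)$ can be computed in polynomial time.

Take an instance of a language in $\mathsf{UP}\cap\mathsf{coUP}$. It has exactly one witness $w$, which proves either membership or nonmembership. We pad both kinds of witness to the same length. Apply the PCP theorem to the circuit that checks membership witnesses. Let $H_0$ be the diagonal Hamiltonian giving the fraction of violated clauses, and put
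$$H=|0\rangle\langle0|\otimes H_0\otimes I+b\,|1\rangle\langle1|\otimes I\otimes I .$$
The last register holds a witness and one extra bit.

Choose $\chi'\in[\chi,\sqrt\varepsilon)$ such that $\chi'$ and $\sqrt{1-\chi'^2}$ are rational. Let $y=(1,\mathbf 0,\mathbf 0,0)$. Let $x=(0,\pi(w),w,1)$ if $w$ proves membership, and $x=(1,\mathbf 0,w,1)$ otherwise. Put
$$u=\sqrt{1-\chi'^2}\,e_y+\chi'e_x .$$
We can recognize $x$ in polynomial time, so we can answer queries to $u$. The sampler that always returns $y$ has error $\chi'^2\le\varepsilon$.

For members of the language, $\lambda_H=0$ and the overlap is $\chi'$. For nonmembers, $\lambda_H=b$ and the overlap is 1. An algorithm for the guided problem therefore decides the language. ∎

### 6.3 Witnesses without samplers

Gharibian and Le Gall [8] showed that the constant-gap local Hamiltonian problem is in $\mathsf{MA}$ when the ground space has constant overlap with a succinctly described vector that can be both queried and sampled. Unless $\mathsf{QMA}=\mathsf{MA}$, such instances cannot establish the quantum PCP conjecture. Le Gall [11] noted that a small sampling error is allowed. Proposition 6 removes the sampler.

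**Corollary 3.** *Fix constants $a<b$ and $\chi\in(0,1]$. Given an $O(\log n)$-local Hamiltonian with $\|H\|\le1$ and an integer $B$ in unary, distinguishing the following cases is in $\mathsf{MA}$.*

- ***Yes:*** *$\lambda_H\le a$, and some Boolean circuit of size at most $B$ computes the entries, as Gaussian integers in binary, of a nonzero vector $u$ with $\|\Pi_Hu\|\ge\chi\|u\|$.*
- ***No:*** *$\lambda_H\ge b$.*

*Proof.* Let $\theta=\chi^2/8$ and take $M$ from Lemma 1 with $\delta=\theta$. For any nonzero vector computed by a circuit of size at most $B$, each index in its support has normalized weight at least $2^{-n-2B-1}$. Choose $\ell=\mathrm{poly}(n,B)$ such that $e^{-\ell}$ is at most this number and Proposition 6 applies.

Merlin sends a circuit and an index $x$. Arthur checks that $u(x)\ne0$ and runs $\mathsf{Test}(x)$ with $\zeta=1/10$. The test uses only ratios of entries, so he does not need $\|u\|$. Its rational transition probabilities can be simulated in polynomial time with negligible total error.

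In the yes case, $p(G)\ge\chi^2-7\theta>0$, so Merlin can send an index in $G$. In the no case $\|M\|\le\theta$, and Arthur rejects every message with probability at least $2/3$. ∎
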